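\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Min}{\operatorname{Min}}

\title{Residual Finite-State Automata\\for the Reversal of a Random DFA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The states of the canonical residual finite-state automaton (RFSA) for a language $L$ are the non-coverable columns of the complete observation table for the reversal of $L$. There can be exponentially more such columns than rows. We ask how many there are typically. If the reversal is given by a uniformly random DFA with $n$ states over $d\geq2$ letters, we show that with high probability the canonical RFSA for $L$ has $(\kappa_d+o(1))n$ states, for a constant $0<\kappa_d<\infty$. The minimal DFA for the same language is known to be of superpolynomial size. We also complete Kasprzik's two-step learner so that it is always correct and runs in polynomial time for almost all of these targets, without any additional queries.\\
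{\bf Keywords:} Residual languages, observation tables, reversal, random automata
\end{abstract}

\section{Introduction}
Following Angluin's $L^*$ \cite{angluin}, many algorithms in grammatical inference identify a regular language by filling an observation table whose rows become the states of the minimal deterministic finite-state automaton (DFA). When this DFA is too large one can aim at the canonical {\em residual finite-state automaton (RFSA)} of Denis et al.\ \cite{RFSA} instead. It can be exponentially smaller, but the guarantees for the RFSA learner $NL^*$ by Bollig et al.\ \cite{bollig} are still stated in terms of the DFA.

Kasprzik \cite{kasprzik} has proposed a detour: Learn the minimal DFA for the {\em reversal} of the target, and obtain the states of the RFSA as the columns that cannot be covered by other columns. The cost of the first step is governed by the number of rows, and the size of the result by the number of non-coverable columns. This raises a question that does not seem to have been considered: {\em How many non-coverable columns does a typical DFA have?}

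Earlier work gives little reason for optimism. In the worst case the number is exponential. De Felice and Nicaud \cite{felice} have shown that almost all DFAs have superpolynomially many distinct columns. Moreover, experiments by Denis et al.\ \cite{RFSAlearn} indicate that for the language of a random DFA itself the canonical RFSA saves almost nothing. To our knowledge no polynomial bound for the reversal was known.

We show that the number of non-coverable columns is {\em linear} for almost all DFAs over any fixed alphabet with at least two letters, and that its ratio to the number of states converges to a constant (Theorem \ref{main}). Thus reversals of random DFAs are a natural distribution on which the canonical RFSA is superpolynomially smaller than the minimal DFA. The proof also tells us where to find these columns, which leads to a polynomial-time version of the two-step learner for almost all such targets (Theorem \ref{algo}).

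\section{Basic notions and definitions}\label{prels}
We fix an alphabet $\Sigma$ with $d\geq2$ letters, two of which are $a$ and $b$. Reversals of words and languages are written $\overline{w}$ and $\overline{L}$, and $\log$ means $\log_2$.

\begin{definition}
The {\em residual languages (RLs)} of a regular language $L$ are the sets $w^{-1}L=\{v\mid wv\in L\}$. A RL is {\em prime} if it is not the union of the RLs properly contained in it. Let $I_L$ be the number of RLs and $P_L$ the number of prime RLs. The {\em canonical RFSA} has the prime RLs as states. A state $X$ is initial if $X\subseteq L$, it is final if $\varepsilon\in X$, and it has a $c$-transition to $X'$ if $X'\subseteq c^{-1}X$.
\end{definition}

Let $M$ be a total DFA for $\overline{L}$ with state set $Q$, start state $q_0$ and final states $F$, and let $A$ be its set of reachable states. We write $qw$ for the state reached from $q$ by reading $w$, and similarly $Sw$ for $S\subseteq Q$. Put
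\[
\pre_w(S)=\{p\in Q\mid pw\in S\},\qquad [q]_w=\{p\in Q\mid pw=qw\}.
\]
We abbreviate $\pre_w(\{z\})$ to $\pre_w(z)$. Note that $[q]_u\subseteq[q]_{uv}=\pre_u([qu]_v)$.

\begin{definition}
The {\em column} of a context $e\in\Sigma^*$ is $\col(e)=\pre_e(F)\cap A$. A column is {\em coverable} if it is the union of the columns properly contained in it. For $p\in A$ let $\Min(p)$ be the set of inclusion-minimal columns among those containing $p$.
\end{definition}
Clearly, a column is non-coverable iff it belongs to $\Min(p)$ for some $p\in A$.

\begin{lemma}\label{dual}{\em(See \cite{RFSA,kasprzik}).}
The map $\col(e)\mapsto\overline{e}^{-1}L$ is a bijection from the columns to the RLs of $L$, and the non-coverable columns correspond to the prime RLs. In the canonical RFSA a column $C$ is initial if $C\subseteq F$, final if $q_0\in C$, and has a $c$-transition to $C'$ if $C'\subseteq\pre_c(C)$.
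\end{lemma}
Indeed, the map $S\mapsto\{v\mid q_0\overline{v}\in S\}$ is injective on subsets of $A$, preserves unions, and sends $\col(e)$ to $\overline{e}^{-1}L$.

For example, suppose that the letters generate all permutations of $n$ states and $|F|=\lfloor n/2\rfloor$. Then the columns are all sets of that size, and $P_L=\binom{n}{\lfloor n/2\rfloor}$. As $L^*$ ends with at most $n$ contexts, its table can miss most non-coverable columns. The derivation in \cite{kasprzik} requires all of them to be present, and we supply them in Subsection \ref{complete}.

\begin{definition}
A {\em random DFA} has $Q=\{1,\ldots,n\}$ and $q_0=1$. The targets of its $dn$ transitions and the set $F\subseteq Q$ are chosen uniformly and independently. An event holds {\em with high probability (w.h.p.)} if its probability tends to $1$ as $n\to\infty$. A quantity is {\em negligible} if it is $O(n^{-k})$ for every $k$.
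\end{definition}
From now on $M$ is a random DFA, $L$ is the reversal of its language, and $n$ is large.

\begin{theorem}\label{cited}{\em(a) (Cited from \cite{berend}, see also \cite{grusho}).} $|A|/n$ converges in probability to the positive root $\nu_d>3/4$ of $x=1-e^{-dx}$.\\
{\em(b) (Cited from \cite{felice}).} For every fixed $k$ we have $I_L>n^k$ w.h.p.
\end{theorem}

We will uncover $M$ gradually. A {\em forward probe} $(p,c)$ reveals the state $pc$. A {\em backward probe} $(z,c)$ reveals all hitherto unrevealed $c$-transitions into $z$ and returns their sources. A state is {\em seen} once it has occurred in a probe or an answer. Given all answers so far, the unrevealed transitions are independent, and $pc$ is uniform on the states $z$ for which the backward probe $(z,c)$ has not been made. Hence the following holds while at most $h\leq n/2$ states are seen.
\begin{itemize}
\item A forward probe of an unrevealed transition returns a seen state with probability at most $2h/n$.
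\item A new backward probe $(z,c)$ reveals the unrevealed $c$-transitions independently, with a common probability between $1/n$ and $1/(n-h)$. By Poisson approximation, up to an error $O(h/n)$ in total variation it returns no seen state and a Poisson$(1)$ number of unseen states.
\end{itemize}
The probability that some probe returns more than $\log n$ states is negligible, and all our procedures give up if this happens.

A state is {\em open} if it has not been probed backward and no transition into it is revealed. Unseen states are open, and they are still open when first returned by a backward probe. A {\em search} from an open state $z$ along $w$ uses backward probes to compute the levels $\pre_{w'}(z)$ for longer and longer suffixes $w'$ of $w$. It is {\em aborted} when a probe returns a seen state. Up to an error $O(sh/n)$, a search is not aborted during its first $s$ probes and evolves like a Galton-Watson process $(Z_t)$ with $Z_0=1$ and Poisson$(1)$ offspring. For this process,
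\begin{equation}\label{gw}
\mathbb{E}Z_t=1,\qquad \sigma_t:=\Pr(Z_t>0)\leq\frac4{t+4},\qquad \Pr(Z_t=1)\geq(t+1)^{-4}.
\end{equation}
The second fact follows by induction from $\sigma_{t+1}=1-e^{-\sigma_t}\leq\sigma_t-\sigma_t^2/4$. The third follows from the second, since differentiating the iterated generating function at $0$ gives $\Pr(Z_t=1)=\exp(-\sum_{i<t}\sigma_i)$.

\section{The non-coverable columns of a random DFA}
\subsection{Hubs and blocked paths}
If $p\in\col(e)$ and $u$ is a prefix of $e$ then $[p]_u\cap A\subseteq\col(e)$. So a minimal column containing $p$ is determined as soon as we meet a prefix $u$ for which $[p]_u\cap A$ is itself a column. We will show that this usually happens after boundedly many letters. The difficulty is that $F$ contains about half of the states, so it is not clear that small columns exist at all. We obtain them from states of a special kind. Put
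\[
N=\lfloor n^{1/1000}\rfloor,\qquad R=2N^2,\qquad j=N^{30},\qquad m=21.
\]
The choice of $m$ ensures that $2^{m-1}(m+1)^{-4}>4$.

\begin{definition}
A {\em tail} is a word over $\{a,b\}$ of length at most $m\log n$ that begins and ends with $b$. A triple $(U_1,U_2,U_3)$ is {\em admissible} if $U_k=a^{i_k}v_k$ for tails $v_k$ and exponents $0\leq i_1<i_2<R$ and $j\leq i_3<2j$.

A state $x$ is {\em lonely} if $x,xa,\ldots,xa^{2j}$ are distinct and $[x]_{a^{2j}}=\{x\}$. It is a {\em hub} if, in addition, some admissible triple satisfies $\pre_{U_k}(x)=\{x\}$ for $k=1,2,3$.
\end{definition}

\begin{definition}
A {\em path} is a pair $(q,u)\in Q\times\Sigma^*$. An {\em exit} for it is a word $w$ with $|w|\leq(m+1)\log n$ such that $quw$ is a hub and $[q]_{uw}=[q]_u$. The path is {\em blocked} if $(q,u')$ has no exit for any prefix $u'$ of $u$, including $\varepsilon$ and $u$.
\end{definition}
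An exit for $(qu,v)$ is also an exit for $(q,uv)$, as one sees by applying $\pre_u$. Consequently, {\em every subpath of a blocked path is blocked}.

\subsection{Every hub has a context of its own}
In this subsection we fix the $a$-transitions and use the $b$-transitions as fresh randomness, with a long run of $a$'s to merge states. This idea comes from work on the synchronization of random automata \cite{berlinkov,nicaud,martinsson}. Here we have to keep one state apart from all the others.

Call a state $p$ {\em short} if $p,pa,\ldots,pa^R$ are not all distinct.

\begin{lemma}\label{letter}
The following statements hold w.h.p.
\begin{itemize}
\item[(a)] $|Qa^j|\leq n/N^{29}$.
\item[(b)] $|\pre_{a^i}(z)|\leq N^5$ for all $z\in Q$ and $i\leq R$.
\item[(c)] At most $N^5$ states are short.
\item[(d)] If $p$ is short then $pb$ is not.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Search from a given state $z$ along $a^j$, allowing $j^2$ probes. By (\ref{gw}) we get $\Pr(z\in Qa^j)\leq4/j+1/j+O(j^5/n)=O(1/j)$. Now apply Markov's inequality.

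(b) It suffices to consider $i=R$. Let $k=2000$ and follow $a^R$ from $k+1$ given distinct states. If all paths end in the same state then at least $k$ newly revealed transitions lead to a starting state or a state already visited. This has probability $O((R^2/n)^k)$, so the expected number of such tuples is $O(nN^{4k})=o(N^{5k})$. A violation of (b) would yield $\Omega(N^{5k})$ tuples.

(c) A state is short with probability at most $R^2/n$, and Markov's inequality applies.

(d) Given $a$-transitions satisfying (c), this fails with probability at most $N^{10}/n$.
\end{proof}

\begin{lemma}\label{merge}
There is a constant $K$ such that w.h.p., for every admissible triple, every set of $K$ states contains two that are sent to the same state by a word in $\{U_1,U_2,U_3\}^*$.
\end{lemma}
\begin{proof}
Let $K=100(3m+2)$. Fix $a$-transitions satisfying Lemma \ref{letter}(a)--(c), an admissible triple, and a set $Y\subseteq Qa^j$ of $K$ states. We claim that, except with probability $O((N^6/n)^{K-1})$,
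\begin{equation}\label{meet}
yv_3ga^j=y'v_3ga^j\quad\text{for some distinct }y,y'\in Y\text{ and some }g\in\{U_1,U_2\}^*.
\end{equation}
This implies the lemma. There are at most $n^{3m+1}$ triples and $(n/N^{29})^K$ sets $Y$, so the total failure probability is $O(n^{3m+2}N^{-23K})=o(1)$. Given any set $Y_0$ of $K$ states, either $a^{i_3}$, and hence $U_3$, merges two of them, or (\ref{meet}) applies to $Y=Y_0a^{i_3}$ and $U_3gU_3$ merges two of them.

To prove the claim we use forward probes only. A {\em token} $(p,v)$ consists of a tail $v$ and a state $p$ whose $b$-transition is unrevealed. A state is {\em used} if it has ever carried a token or its $b$-transition is revealed. To {\em play} $(p,v)$ we read $v$ from $p$, and then replace the token by $(pva^{i_1},v_1)$ and $(pva^{i_2},v_2)$. We call $pv$ the {\em endpoint}. The play {\em fails}, and stops, if a $b$ other than the first letter is about to be read from a used state, or if the new tokens would not sit on two distinct unused states.

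Each transition revealed in a play has a uniform target. The states tested next arise from this target by powers $a^i$ with $i\leq R$, and the two new tokens can share a state only if the endpoint is short. So by Lemma \ref{letter}(b) and (c), while at most $h$ states are used a play fails with conditional probability $O(hN^5\log n/n)$.

{\em First stage.} Let $r$ be a constant with $(N-1)^{-2^r}\leq n^{-K}$. Start with the tokens $(y,v_3)$ for $y\in Y$. For each $y$ in turn, play its token and the descendants of that token for $r$ generations. Here $h=O(\log n)$, so each $y$ suffers a failure with conditional probability at most $N^6/n$. Except with probability $K(N^6/n)^{K-1}$, two states $y,y'$ suffer none. Pair up their $2^r$ tokens according to the sequence of indices $1,2$ that produced them. The endpoints of a pair are then $yv_3g$ and $y'v_3g$ for a common $g\in\{U_1,U_2\}^*$.

{\em Second stage.} For up to $\lfloor n/N^{28}\rfloor$ rounds, take a waiting pair and play both its tokens. If neither play fails we obtain two new pairs, and otherwise none. Now $h=O(n\log n/N^{28})$, so a play fails with conditional probability at most $1/(2N)$. The number of waiting pairs therefore rises by one with conditional probability at least $1-1/N$, and otherwise falls by one. By the gambler's ruin bound it reaches $0$ with probability at most $(N-1)^{-2^r}\leq n^{-K}$.

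Whatever happened before it, a play reaches its last $b$ with probability at least $1-1/(2N)$, and its endpoint is then uniform. So in each round the two endpoints exist and are merged by $a^j$ with conditional probability at least
\[
\frac12\sum_{z\in Qa^j}\Big(\frac{|\pre_{a^j}(z)|}{n}\Big)^2\geq\frac1{2|Qa^j|}\geq\frac{N^{29}}{2n}.
\]
The probability that all rounds are played and this never happens is $e^{-\Omega(N)}$. The claim follows.
\end{proof}

\begin{lemma}\label{separate}
W.h.p., for every lonely state $x$ and every $Y\subseteq Q\setminus\{x\}$ with $|Y|<K$ there is a word $e=a^iba^{i'}$ with $i,i'<R$ such that $xe\in F$ and $Ye\cap F=\emptyset$.
\end{lemma}
\begin{proof}
Fix the $a$-transitions and the $b$-transitions of the short states so that Lemma \ref{letter} holds. It suffices to show that the failure probability is negligible for fixed $x$ and $Y$. Let $X=Y\cup\{x\}$. Observe that $pa^i=pa^{i'}$ with $i<i'<R$ forces both $p$ and $pa^i$ to be short.

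Hence a state that is not short lies in at most $K$ of the sets $Xa^i$ with $i<R$. We can greedily select $\lfloor R/K^2\rfloor$ of these sets so that any two share only short states. As $x$ is lonely, $xa^i$ is neither short nor in $Ya^i$. For each selected $i$ reveal the remaining $b$-transitions from $Xa^i$, that of $xa^i$ last. By Lemma \ref{letter}(b)--(d), with probability at least $1-2KN^5/n$ the set $X'=Xa^ib$ contains no short state and $xa^iba^R\notin Ya^iba^R$. These events are independent, so one of them occurs except with negligible probability. Fix such an $i$.

By the same observation, every state lies in at most $K$ of the sets $X'a^{i'}$ with $i'<R$. So $\lfloor R/K^2\rfloor$ of them are pairwise disjoint. In each of them the image of $x$ differs from the images of the states in $Y$. When we reveal $F$, each of these values of $i'$ succeeds independently with probability at least $2^{-K}$.
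\end{proof}

\begin{corollary}\label{private}
The following statements hold w.h.p.
\begin{itemize}
\item[(a)] For every hub $x$ there is a context $e_x$ with $\pre_{e_x}(F)=\{x\}$.
\item[(b)] If $(p,u)$ has an exit $w$ leading to the hub $x$ then $[p]_u\cap A=\col(uwe_x)$.
\item[(c)] If $\col(e)\in\Min(p)$ then either $(p,e)$ is blocked, or $\col(e)=[p]_u\cap A$ for the shortest prefix $u$ of $e$ such that $(p,u)$ has an exit. In particular, if $k$ blocked paths start in $p$ then $|\Min(p)|\leq1+(d+1)k$.
\end{itemize}
\end{corollary}
\begin{proof}
Take the triple of the hub $x$. Repeated use of Lemma \ref{merge} gives $g\in\{U_1,U_2,U_3\}^*$ with $|Qg|<K$, and we have $\pre_g(x)=\{x\}$. Lemma \ref{separate} for $Y=Qg\setminus\{x\}$ gives a word $e$, and $e_x=ge$ satisfies (a). Part (b) follows from $[p]_u=\pre_{uw}(x)$. For (c), the set $[p]_u\cap A$ is a column by (b), it contains $p$, and it is contained in $\col(e)$. Finally, $u$ is empty or extends a blocked path by one letter.
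\end{proof}

\subsection{Few paths are blocked}
We first show that hubs exist and can be reached from any sufficiently large supply of unrevealed transitions.

\begin{lemma}\label{hub}
Suppose that at most $j$ states are seen, and let $T_0$ be a set of $N^2$ unrevealed transitions with the same letter $c$. Except with negligible conditional probability there are a hub $x$, a transition $(y,c)\in T_0$ and a word $v$ such that $|cv|\leq m\log n$ and $\pre_{cv}(x)=\{y\}$.
\end{lemma}
\begin{proof}
We use backward probes only. We make up to $j^5$ trials, each with two parts, and stop at the first success. We will check below that at most $j^{12}$ states are seen during any first part, and $o(n)$ states altogether.

{\em First part.} Search from an unseen state along $a^{2j}$, allowing $j^6$ probes. By (\ref{gw}), with probability at least
\[
(2j+1)^{-4}-2j/j^6-O(j^{18}/n)=\Omega(j^{-4})
\]
the search is completed and its last level is a single state $x$. Otherwise the trial fails. The state $x$ is lonely and open, and the transitions $(xa^i,b)$ with $i\leq2j$ are unrevealed. Let $T_1$, $T_2$, $T_3$ consist of those with $i$ in $[0,N^2)$, $[N^2,2N^2)$, $[j,j+N^2)$, respectively.

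{\em Second part.} Call the words in $\{a,b\}^{m-1}b$ {\em blocks}. Starting with $G_0=\{x\}$ we build sets $G_t$ of $2^t$ open states such that each $z\in G_t$ satisfies $\pre_v(x)=\{z\}$ for some product $v$ of $t$ blocks. To expand $z$, search from $z$ along all blocks simultaneously. The {\em children} of $z$ are the states $y$ with $\pre_\beta(z)=\{y\}$ for some block $\beta$. In the Galton-Watson approximation their expected number exceeds $4$, by (\ref{gw}) and the choice of $m$. We also abort an expansion after $s$ probes, and an aborted expansion has no children. For a sufficiently large constant $s$ the conditional expected number of children is still at least $3$.

The children are distinct open states, and each state has at most $2^m$ of them. By the Azuma-Hoeffding inequality there is a constant $\gamma>0$ such that $G_t$ has fewer than $2^{t+1}$ children with probability at most $\exp(-\gamma2^t)$. In that case the trial fails. Otherwise we keep $2^{t+1}$ children as $G_{t+1}$. The trial succeeds once $2^t\geq n/N$.

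As $\prod_{t\geq0}(1-\exp(-\gamma2^t))>0$, every trial succeeds with conditional probability $\Omega(j^{-4})$. A failure at a stage with $2^t\geq N$ has negligible probability, and we give up if it occurs. Thus, except with negligible probability, some trial succeeds and every failed trial makes $O(j^6)$ probes. The successful trial makes $O(n/N)$ probes. This confirms the bounds on the number of seen states.

{\em Closing the loops.} Finally, probe every state of the last set $G_t$ backward with every letter. Fix $k\in\{0,1,2,3\}$. Each of the $O(n/N)$ probes of the whole procedure reveals a given member of $T_k$ with probability at most $2/n$. So the number of members revealed is dominated by a binomial variable with mean $O(N)$, and stays below $N^2/2$ except with negligible probability. (For $k\geq1$ we apply this to every trial.) As long as it does, a final probe with the letter of $T_k$ reveals a member of $T_k$ and nothing else with conditional probability at least
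\[
\frac{N^2}2\cdot\frac1n\Big(1-\frac2n\Big)^n=\Omega(N^2/n).
\]
There are at least $n/N$ such probes, so this happens except with negligible probability. It yields $(y,c')\in T_k$ and a product $v$ of $t$ blocks with $\pre_{c'v}(x)=\{y\}$ and $|c'v|\leq m\log n$.

For $k\geq1$ we have $y=xa^{i_k}$, and $c'v$ is a tail. Since $x$ is lonely, $U_k=a^{i_k}c'v$ satisfies $\pre_{U_k}(x)=\{x\}$. So $x$ is a hub, and the case $k=0$ gives the assertion.
\end{proof}

\begin{lemma}\label{escape}
For every $\theta\in(0,\frac12]$ there is a constant $J$ with the following property. Condition on the answers to at most $\log n$ forward probes that reveal the path $(q,u)$. Suppose that $k_0$ unrevealed transitions start in states $qu'$, where $u'$ ranges over the prefixes of $u$ of length at least $J$. Then $(q,u)$ is blocked with probability at most $\theta^{k_0}$ plus a negligible term that does not depend on the path.
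\end{lemma}
\begin{proof}
Assume $k_0\geq1$. A {\em lead} is a pair $(w,c)$ such that the transition $(qw,c)$ is unrevealed and $w$ extends a prefix $u'$ of $u$ with $|u'|\geq J$ and $[q]_w=[q]_{u'}$. We start with a generation of $k_0$ leads with distinct transitions.

To follow a lead, reveal $z=qwc$. Let $s$ consist of the last $J$ letters of $w$. If $z$ was unseen, search from $z$ along $sc$, disregarding the known transition from $qw$. The lead {\em succeeds} if $z$ was unseen, the search is not aborted, and its last level is empty. Otherwise it {\em fails}. After a success, $qw$ is the only state of $Qs$ that $c$ sends to $z$. Since $Qw\subseteq Qs$ we get $[q]_{wc}=[q]_w$, and we put $(wc,a)$ and $(wc,b)$ into the next generation. A lead is {\em lost}, and discarded, if a backward probe reveals its transition.

We continue as long as every generation is more than $3/2$ times as large as the previous one, until a generation has at least $dN^2$ leads. This involves $O(N^2)$ leads, each requiring at most $(\log n)^{J+2}$ probes, so there are fewer than $N^3$ probes and seen states. By (\ref{gw}) a lead fails with conditional probability at most $\sigma_{J+1}+o(1)\leq4/J$.

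Consider a generation of $k$ leads. At least $k/8$ of them fail with probability at most $2^k(4/J)^{k/8}$. While it is processed, at least $k/8$ leads of this or the next generation are lost with probability at most $(N^6/n)^{k/8}$. If neither happens, the next generation has more than $2k-2k/8-2k/8=3k/2$ leads. Choose $J$ so that the two probabilities add up to at most $(\theta/2)^k$. The process then stops prematurely with probability at most $\sum_{k\geq k_0}(\theta/2)^k\leq\theta^{k_0}$.

Otherwise, after at most $\log n$ generations there are $N^2$ leads with the same letter. Lemma \ref{hub} provides one of them, say $(u'w',c)$, together with a hub $x$ and a word $v$ such that $\pre_{cv}(x)=\{qu'w'\}$. Then $w'cv$ is an exit for $(q,u')$.
\end{proof}

Let $\ell=\lfloor(\log_dn)/100\rfloor$. Let $B_t$ be the number of blocked paths with length in $[t,5\ell)$. Let $B'_t$ be the number of paths $(p,uv)$ with $|u|=|v|=t$ such that $(p,u)$ or $(pu,v)$ is blocked.

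\begin{lemma}\label{few}
{\em(a)} For fixed $t$ we have $\mathbb{E}(B_t+B'_t)\leq O(d^{-2t})n+o(n)$, where the constant in $O(\cdot)$ does not depend on $t$.\\
{\em(b)} W.h.p.\ no path of length $5\ell$ or more is blocked.
\end{lemma}
\begin{proof}
A {\em collision} of a path is a transition that is used for the first time and leads to a state already visited. A path without collisions is {\em simple}. There are $O(n^{1.05})$ paths of length at most $5\ell$. Each has a collision with probability $O(\ell^2/n)$, and two collisions with probability $O(\ell^4/n^2)$. So the expected number of those that are not simple is $o(n)$, and w.h.p.\ none has two collisions.

Apply Lemma \ref{escape} with $\theta=d^{-200}$. Every state on a revealed simple path has an unrevealed transition. Thus, up to a negligible term, a simple path of length $t\leq5\ell$ is blocked with probability at most $\theta^{t-J}$. For fixed $t$ the same holds for either half of a simple path of length $2t$. Summing over all paths gives (a). Moreover $nd^\ell\theta^{\ell-J}=o(1)$, so w.h.p.\ no simple path of length $\ell$ is blocked.

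A path with exactly one collision consists of a simple path, a walk around a cycle, and another simple path. Suppose that such a path of length $5\ell$ is blocked while no simple path of length $\ell$ is. Then both simple parts are shorter than $\ell$, and the cycle has length $r\leq\ell$. So a walk of length $3\ell$ around this cycle is blocked.

The expected number of cycles of length $r$ with a distinguished starting state is at most $d^r$. Fix any $\theta'\leq1/(2d)$, with its constant $J'$. For large $n$ the walk visits all $r$ states of the cycle after step $J'$, so Lemma \ref{escape} applies with $k_0\geq r$. The probability that some such walk is blocked is at most $\sum_{r\geq1}(d\theta')^r+o(1)\leq2d\theta'+o(1)$. As $\theta'$ is arbitrary, (b) follows.
\end{proof}

\subsection{The size of the canonical RFSA}
\begin{theorem}\label{main}
For every $d\geq2$ there is a constant $0<\kappa_d<\infty$ with the following property. If $L$ is the reversal of the language of a random DFA with $n$ states over $d$ letters, then $P_L/n$ converges in probability to $\kappa_d$.
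\end{theorem}
\begin{proof}
We approximate $P_L$ by a count that depends only on bounded neighborhoods. Fix $t$. For $H\subseteq Q$ let $\mathcal{K}(H)$ be the family of all sets $[p]_u\cap H$ with $p\in H$ and $|u|=t$ such that
\[
[p]_u\cap H=[p]_{uv}\cap H\quad\text{for some $v$ with }|v|=t.
\]
Any element of such a set can play the role of $p$, so every state lies in at most $d^t$ members. Let $X_t(H)$ count the members that, for some state, are minimal among the members containing that state.

{\em Step 1: $P_L$ is close to $X_t(A)$.} We may assume the conclusions of Corollary \ref{private} and Lemma \ref{few}(b). We may also assume that no state has more than $\log n$ predecessors under one letter, so that members of $\mathcal{K}(A)$ have at most $(\log n)^t$ elements. Call $p\in A$ {\em bad} if it starts a path counted by $B'_t$, or if it lies in a column $\col(e)$ with $|e|<t$ that has at most $(\log n)^t$ elements. There are at most $B'_t+o(n)$ bad states. Let $p\in A$ not be bad.
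\begin{itemize}
\item Every member containing $p$ is a column. Indeed, write it as $[p]_u\cap A=[p]_{uv}\cap A$. As $(pu,v)$ is not blocked, $(p,uv')$ has an exit for some prefix $v'$ of $v$. The member equals $[p]_{uv'}\cap A$, which is a column by Corollary \ref{private}(b).
\item For every word $e$ with $|e|\geq t$ there is a prefix $u'$ of $e$ with $[p]_{u'}\cap A\in\mathcal{K}(A)$. Indeed, some $(p,u')$ with $|u'|\leq t$ has an exit $w$. If $U_1$ belongs to the triple of the hub reached then $[p]_{u'wU_1^{2t}}=[p]_{u'}$, so the first $2t$ letters of $u'wU_1^{2t}$ can serve as $uv$. If $p\in\col(e)$, this member is contained in $\col(e)$.
\item A column $\col(e)$ with $|e|<t$ that contains $p$ is too large to lie inside a member.
\end{itemize}
It follows that $\Min(p)$ consists of the minimal members containing $p$ and possibly some columns $\col(e)$ with $|e|<t$. A bad state lies in at most $d^t$ members and starts at most $d^t$ paths shorter than $t$. Applying Corollary \ref{private}(c) to the bad states gives
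\[
|P_L-X_t(A)|\leq(d+2)d^tB'_t+(d+1)B_t+o(n).
\]
By Lemma \ref{few}(a) the right side has expectation at most $O(d^{-t})n+o(n)$. So for every $\epsilon>0$ and all sufficiently large $t$,
\begin{equation}\label{close}
\limsup_{n\to\infty}\Pr\big(|P_L-X_t(A)|>\epsilon n\big)\leq\epsilon.
\end{equation}

{\em Step 2: Convergence.} The {\em $r$-ball} of a state $p$ is the labeled transition graph on the states at undirected distance at most $r$ from $p$, rooted at $p$. For fixed $r$, the estimates for probes in Section \ref{prels} show that this ball converges in distribution to a finite random tree, and that the balls of two given states are asymptotically independent. By Chebyshev's inequality, the average over all states of any bounded function of the isomorphism type of the ball converges in probability to a constant.

We have $X_t(H)=\sum_pf_H(p)$, where $f_H(p)$ is the sum of $1/|S|$ over the counted members $S$ containing $p$. The value $f_H(p)\leq d^t$ is determined by the $6t$-ball of $p$ and its intersection with $H$. Let $A_T$ be the set of states at which some path of length $T$ ends. Membership in $A_T$ is determined by the $T$-ball. Hence $X_t(A_T)/n$ converges in probability to a constant.

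Likewise, $|A_T|/n$ converges to the probability that a Galton-Watson process with Poisson$(d)$ offspring survives $T$ generations, which tends to $\nu_d$ as $T\to\infty$. Also $|A\setminus A_T|\leq d^T$. By Theorem \ref{cited}(a), for every $\eta>0$ and large $T$ the sets $A$ and $A_T$ differ in at most $\eta n$ states w.h.p.

Choose $s$ so that w.h.p.\ at most $\epsilon n/(2d^t)$ states have a $12t$-ball with more than $s$ states. Among the other states, at most $s\eta n$ are within distance $6t$ of a state on which $A$ and $A_T$ differ. Taking $\eta=\epsilon/(2sd^t)$ gives $|X_t(A)-X_t(A_T)|\leq\epsilon n$ w.h.p.

Together with (\ref{close}), this provides for every $\epsilon>0$ a constant $c_\epsilon$ such that
\[
\limsup_{n\to\infty}\Pr\big(|P_L/n-c_\epsilon|>3\epsilon\big)\leq\epsilon.
\]
For $\epsilon,\epsilon'<1/2$ it follows that $|c_\epsilon-c_{\epsilon'}|\leq3\epsilon+3\epsilon'$. So $c_\epsilon$ has a finite limit $\kappa_d$ as $\epsilon\to0$, and $P_L/n\to\kappa_d$ in probability.

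{\em Step 3: The limit is positive.} Since $\nu_d>3/4$, we can choose $t$ so that with probability at least $1/2$ at least $n/2$ states of $A$ are not bad. Choose $s$ so that w.h.p.\ at most $n/4$ states have a $2t$-ball with more than $s$ states. By Step 1, each state of $A$ that is not bad lies in a non-coverable column inside its $2t$-ball. Hence $P_L\geq n/(4s)$ with probability at least $1/2-o(1)$, and $\kappa_d>0$.
\end{proof}

With Theorem \ref{cited}(b) we obtain the announced separation.
\begin{corollary}
For every fixed $k$, the reversal $L$ of the language of a random DFA satisfies $I_L>P_L^{\,k}$ w.h.p.
\end{corollary}

\subsection{Completing the two-step algorithm}\label{complete}
As in \cite{kasprzik}, the first step runs any learner for minimal DFAs on reversed data and queries, and obtains the minimal DFA $D$ for $\overline{L}$. Columns are unions of classes of equivalent states, so it does not matter whether we compute them in $M$ or in $D$. The learner does not know $n$. In the second step it does the following for $n'=2,3,\ldots$, with all parameters computed from $n'$ in place of $n$.
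\begin{itemize}
\item[(1)] For every admissible triple compute a word $g\in\{U_1,U_2,U_3\}^*$ such that no two states in the image of $D$ under $g$ can be merged by a word in $\{U_1,U_2,U_3\}^*$. This is done by merging one pair at a time, using breadth-first search on pairs of states.
\item[(2)] Fill a table with the columns of all contexts $w$ and $wga^iba^{i'}$, where $|w|\leq(m+2)\log n'$, the word $g$ is from (1), and $i,i'<R$.
\item[(3)] Keep the columns that are not unions of smaller columns of the table.
\item[(4)] Test whether $\col(\varepsilon)$ and all $\col(ce)$, for $c\in\Sigma$ and kept columns $\col(e)$, are unions of kept columns. If so, return the automaton on the kept columns described in Lemma \ref{dual}.
\end{itemize}

\begin{theorem}\label{algo}
The second step asks no queries and returns the canonical RFSA for every regular language $L$. If $L$ is the reversal of the language of a random DFA with $n$ states, then w.h.p.\ it runs in time polynomial in $n$.
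\end{theorem}
\begin{proof}
All table entries are computed from $D$. If the test succeeds then, by induction on the length of the context, every column is a union of kept columns. So every non-coverable column is kept. A kept column cannot be coverable, since a cover by smaller columns could be refined to a cover by smaller kept columns. Thus the output is correct. Conversely, the test succeeds once the table contains all non-coverable columns. This eventually happens because the bound on $|w|$ grows.

Each round takes time polynomial in $n'$ and the size of $D$. It remains to show that w.h.p.\ the table for $n'=n$ contains all non-coverable columns. Let $x\in A$ be a hub, and let $g$ be the word computed for its triple. By Lemma \ref{merge} the image of $D$ under $g$ has fewer than $K$ states. By Corollary \ref{private}(a) no other state of $M$ is equivalent to $x$. Let $Y$ contain one representative in $M$ for each state of this image other than $x$. Then $g$ fixes $x$ and sends every other state of $A$ to a state equivalent to one in $Y$. Lemma \ref{separate} gives $i,i'<R$ with $\col(ga^iba^{i'})=\{x\}$.

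By Corollary \ref{private}(c) and Lemma \ref{few}(b), a non-coverable column is either $\col(e)$ with $|e|<5\ell$, or $\pre_{uw}(x)\cap A$ for a hub $x\in A$ and words with $|u|\leq5\ell\leq\log n$ and $|w|\leq(m+1)\log n$. Both kinds occur in the table.
\end{proof}

\subsection{Comparison to other learners}
Suppose that the first step is the algorithm by Rivest and Schapire \cite{rivest}, and let $\lambda$ be the length of the longest counterexample. The complete learner then asks at most $n$ equivalence queries and $O(dn^2+n\log\lambda)$ membership queries. For almost all of our targets it returns the canonical RFSA in time polynomial in $\lambda$ and in the size of that RFSA.

The bounds for $NL^*$ in \cite{bollig} are $O(I_L^2)$ equivalence queries and $O(d\lambda I_L^3)$ membership queries, and these are superpolynomial for the same targets. As they are upper bounds, this says nothing about the actual behavior of $NL^*$. However, any learner that constructs the minimal DFA for $L$, such as $L^*$ or the second algorithm in \cite{kasprzik}, does need superpolynomial time w.h.p. So does the method of first listing all columns and then eliminating the coverable ones.

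\section{Conclusion}
Reversing a typical DFA creates superpolynomially many residual languages, but only linearly many of them are prime, and these can be found in polynomial time. The detour via the reversal therefore pays off for almost all DFAs, although its output can be exponentially large in the worst case.

Our results are asymptotic. We have not tried to optimize the constants, and the degree of the polynomial in Theorem \ref{algo} is far too large for practical use. It would be interesting to know whether simply adding the columns that violate test (4), one at a time, is also polynomial for almost all DFAs. We also leave open the value of $\kappa_d$, which the proof describes only as a limit of expectations on random trees.

\end{document}
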